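# The Back-off from Capacity in Multiple Object Identification Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple object identification (MOID) code tells each of $N$ receivers whether it is one of $K$ winners. Yamamoto and Ueda built such codes by sending hash values through a transmission code, and left the converse open. Such a concatenation loses rate both in hashing and in protecting against noise. We prove that, near capacity, joint coding cannot avoid the sum of the two losses. Consider a discrete memoryless channel with capacity $C>0$ and minimum dispersion $V$, and fixed positive error probabilities with $\lambda_1+\lambda_2<1$. For block length $n$ and $K\le n/\ln^3 n$, the largest $N$ satisfies
$$\ln\ln N=nC-K\,d(1-\lambda_1\|\lambda_2)-\sqrt{nV\ln(1+K^2/n)}+O(\sqrt n),$$
where $d$ is the binary divergence. For channels without zero transition probabilities, we also give an outer bound on the rate and the two error exponents. It shows that the explicit Yamamoto–Ueda code is second-order optimal near capacity when the exponents are equal, uniformly in $K$. Finally, ranking $K\sim\kappa n/\ln n$ winners, $0<\kappa<C$, lowers the capacity from $C$ to $C-\kappa$.

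## I. Introduction

Suppose that $K$ winners are drawn from $N$ receivers and the outcome is announced over a discrete memoryless channel (DMC). Each receiver asks only whether it has won. For $K=1$ this is identification coding, and $\ln\ln N$ can grow like $nC$ [2], [3]. Yamamoto and Ueda [1] introduced the case $K\ge2$. Their encoder sends a random seed and one hash value per winner through a transmission code. They derived an achievable triplet of rate and error exponents and posed the converse as an open problem.

Several special cases are understood. For $K=1$, Ahlswede and Dueck [2] proved that the rate $R$ and the type II exponent $E_2$ satisfy $R+2E_2\le C$ whenever the type I exponent is positive. Watanabe [4] found the second-order rate for $K=1$ at vanishing type II error. Burnashev and Yamamoto [5] studied the converse for MOID on the noiseless channel. On that channel, with free common randomness, a MOID code is an approximate membership filter [6]. Guo and Li [7] showed that such a filter needs $d(1-\lambda_1\|\lambda_2)+o(1)$ nats per winner.

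These results do not determine how the cost of many winners interacts with noise. A joint code might deliver fewer hash bits when the noise is heavy and more when it is light, and so avoid the safety margin of a transmission code. Information spectrum converses treat each noise level separately and do not exclude this. A similar question arises in source–channel coding, where separation loses order $\sqrt{(\ln n)/n}$ in distortion and [8] proved a lower bound of order $n^{-1/2}$ in the binary symmetric case. MOID has a further difficulty: most of the block carries the encoder's private randomness, which no receiver is required to decode.

In this paper we show that codes near capacity cannot adapt to the noise in this way. Theorem 1 and Corollary 1 treat error exponents, for channels without zero transition probabilities. Theorem 2 gives the expansion in the abstract. For example, if $V>0$ and $K=n^\alpha$ with $1/2<\alpha<1$, the loss due to noise is asymptotic to $\sqrt{(2\alpha-1)Vn\ln n}$, although the error probabilities are fixed.

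Both converses follow one plan. We show that an output says almost nothing about a winner unless it singles out a small Hamming ball around the codeword. We then show that the information available inside such a ball fluctuates very little. Together these facts force every code to have an outage threshold, as a concatenated code does.

Section II treats unranked winners and Section III treats ranked winners.

## II. MOID Code without Ranking

### A. Definitions and notation

Logarithms are natural. Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$ and capacity $C>0$. We may assume that its rows $W_\alpha$ are distinct and that every output can occur. We call $W$ *positive* if it has no zero entry.

Let $q$ be the capacity-achieving output distribution, so that $q>0$ and $D(W_\alpha\|q)\le C$. For words, $W(y|x)$ and $q(y)$ denote products, $P_x$ is the type of $x$, and $B_r(x)$ is the Hamming ball of radius $r$. Let $I(P)$ be the mutual information of the input distribution $P$, and put
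$$\imath(x;y)=\ln\frac{W(y|x)}{q(y)},\qquad v(P)=\sum_\alpha P(\alpha)\operatorname{Var}_{W_\alpha}\Big[\ln\frac{W_\alpha}{q}\Big],\qquad V=\min_{I(P)=C}v(P).$$
Given $x$, the variable $\imath(x;Y)$ has mean at most $nC$ and variance $nv(P_x)$. A positive channel has $V>0$.

A $K$-MOID code for $N>K$ receivers assigns a distribution on $\mathcal X^n$ to each $K$-set of winners, and a decoder $\psi_i:\mathcal Y^n\to\{0,1\}$ to each receiver $i$. It has error probabilities $(\lambda_1,\lambda_2)$ if, for every set of winners, each winner outputs 0 with probability at most $\lambda_1$ and each other receiver outputs 1 with probability at most $\lambda_2$. We write $L=\ln\ln N$.

For fixed $K$, a triplet $(R,E_1,E_2)$ is *achievable* if some sequence of codes has $L\ge nR-o(n)$ and $\lambda_j\le e^{-nE_j+o(n)}$. By [1, Theorem 1], the triplets
$$\Big(\frac{\ell-3}{K+\ell}R_0,\ E_W(R_0),\ \min\Big\{\frac{R_0}{K+\ell},E_W(R_0)\Big\}\Big),\qquad 0<R_0<C,\quad \ell=3,4,\dots\tag{1}$$
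are achievable, where $E_W$ is the reliability function. The concatenation behind (1) works for any finite input alphabet.

Throughout, $n$ is large. Constants in $O(\cdot)$ depend only on $W$, and on $\lambda_1,\lambda_2$ when these are fixed. We use four standard facts.

**(F1)** For $0<\epsilon<1$ there is a transmission code with maximal error $\epsilon$ and $M$ codewords, where
$$\ln M\ge nC-\sqrt{2nV\ln(2/\epsilon)}-O(\ln(2/\epsilon)).$$
This follows from Feinstein's lemma [9] and Bernstein's inequality.

**(F2)** We have $v(P)\ge V-O(\sqrt{C-I(P)})$. Indeed,
$$C-I(P)=D(PW\|q)+\sum_\alpha P(\alpha)\big(C-D(W_\alpha\|q)\big).$$
By Pinsker's inequality, $P$ violates the linear equations defining the capacity-achieving inputs by $O(\sqrt{C-I(P)})$. Its distance from that polytope is at most a constant times the violation [10], and $v$ is linear.

**(F3)** If $A-X-Y$ is a Markov chain, then with probability $1-O(n^{-1/2})$,
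$$\ln\frac{W(Y|X)}{P(Y|A)}\le nI(P_X)+n^{3/4}.$$
To see this, let $\mu$ be the average of $(PW)^n$ over all types $P$. Then $P(Y|A)\ge\mu(Y)/n$ except with probability $1/n$. Given $x$, the variable $\ln[W(Y|x)/(P_xW)^n(Y)]$ has mean $nI(P_x)$ and variance $O(n)$, so Chebyshev's inequality applies.

**(F4)** The Hellinger distance $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ satisfies $h^2\le D(P\|Q)$. Also $|\sqrt{\mathbb E_P\phi}-\sqrt{\mathbb E_Q\phi}|\le h$ whenever $0\le\phi\le1$.

### B. Construction of MOID codes

The error bound of [1] requires hash values of at least $\ln K$ nats each, which is wasteful when $K$ grows. We replace them by a random filter with the size found in [7], and remove common randomness by sampling, as in [11].

**Coding Scheme 1.** Fix an integer $1\le K'\le K$ and numbers $0<b<1$, $0<\eta<1/2$. Put
$$M_0=\lceil4(K+1)\eta^{-2}\ln N\rceil,\qquad M=\lceil2M_0(K+1)e^{Kd(K'/K\|b)}\rceil.$$
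Draw $M$ sets of receivers, placing each receiver in each set independently with probability $b$. The encoder finds the first $M_0$ sets containing exactly $K'$ winners, and sends the index of one of them, chosen uniformly. A receiver outputs 1 if it belongs to that set.

**Lemma 1.** For some choice of the sets, this code has $\lambda_1\le1-K'/K+\eta$ and $\lambda_2\le b+\eta$ on a noiseless channel. Moreover,
$$\ln M\le L+Kd(K'/K\|b)+O(\ln(K/\eta)).$$

*Proof.* Fix the winners. A set contains exactly $K'$ of them with probability at least $e^{-Kd(K'/K\|b)}/(K+1)$. So fewer than $M_0$ sets qualify with probability at most $e^{-M_0/4}$.

Given which sets qualify, those sets are independent. Each contains a given winner with probability $K'/K$ and any other receiver with probability $b$. By Hoeffding's inequality, a given receiver violates its bound with probability at most $e^{-2M_0\eta^2}$. A union bound over at most $N^{K+1}$ cases finishes the proof. Q.E.D.

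### C. Choice of the winners

We turn to the converse. Fix any code with $K\le n^2$ and $L\ge\sqrt n$. Take disjoint blocks $\mathcal N_1,\dots,\mathcal N_K$ of $N'=\lfloor N/K\rfloor$ receivers each. The winners will be a random tuple $S=(S_1,\dots,S_K)$ with $S_k\in\mathcal N_k$. Let $X$ and $Y$ be the resulting channel input and output. Put
$$H_0=n\ln|\mathcal X|,\qquad\theta_0=n^2/\ln N'=e^{-L+O(\ln n)}.$$

Call a pair $(A,X)$ *$\theta$-stable* if $h(P_{UX},P_UP_X)^2\le\theta H(U)$ for every function $U$ of $A$.

**Lemma 2.** Let $(A,X)$ be $\theta$-stable, and let $\mathcal F$ be a family of $e^{O(n)}$ functions $\mathcal X^n\to[0,1]$. With probability $1-O(n\theta/\epsilon^2)$,
$$\Big|\sqrt{\mathbb E[\phi(X)|A]}-\sqrt{\mathbb E\phi(X)}\Big|\le\epsilon\quad\text{for all }\phi\in\mathcal F.$$

*Proof.* Let $U$ name the first violating $\phi$ and the direction of the violation, with $U=0$ if there is none. Then $H(U)=O(n)$. For $u\ne0$ the violation persists on averaging over $\{U=u\}$, so $h(P_{X|u},P_X)>\epsilon$ by (F4). Hence $\epsilon^2\Pr\{U\ne0\}\le\theta H(U)$. Q.E.D.

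We obtain stable pairs by entropy minimization, in the spirit of the regularity lemma in [12]. Call $S$ *admissible* if its coordinates are independent and $H(S)\ge K\ln N'-H_0/\theta_0$. The uniform tuple is admissible.

**Lemma 3.** There is an admissible $S$ for which every pair $(S_k,X)$ is $\theta_0$-stable.

*Proof.* Minimize $H(X)-\theta_0H(S)$ over product distributions. Comparison with the uniform distribution gives admissibility. Conditioning on a function $U$ of one coordinate preserves the product form. Therefore
$$H(X|U)-\theta_0\big(H(S)-H(U)\big)\ge H(X)-\theta_0H(S).$$
Thus $I(U;X)\le\theta_0H(U)$, and (F4) applies. Q.E.D.

**Lemma 4.** Let $S$ be admissible. There are a number $\theta$ with $\theta_0\le\theta\le e^{-L+O(\sqrt n)}$ and a finite-valued $F$ with $F-S-X$ such that $\theta I(F;S)=O(\sqrt n)$ and
$$I(U;X|F=f)\le\theta I(U;S|F=f)\tag{2}$$
for every value $f$ and every finite-valued $U$ with $U-(F,S)-X$.

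*Proof.* Let $\Psi(\theta)=\min_F\{H(X|F)+\theta I(F;S)\}\in[0,H_0]$. The minimum is attained, by Carathéodory's theorem. Refining a minimizer by $U$ on the event $\{F=f\}$ cannot decrease the objective, which gives (2).

A minimizer also satisfies $\theta I(F;S)\le2(\Psi(\theta)-\Psi(\theta/2))$. These differences telescope over $\theta=2^j\theta_0$, $1\le j\le\lceil\sqrt n\rceil$, so one of them is $O(\sqrt n)$. Q.E.D.

Given $(F,S_1,\dots,S_{k-1})$, let $J_k$ be a copy of $S_k$ that is conditionally independent of $(S,X,Y)$. It will serve as a losing receiver that resembles $S_k$.

Admissibility and Lemma 4 give $H(S|F)\ge(K-O(1/n))\ln N'$. By the chain rule, $H(S_k|F,S_{<k})\ge(1-O(1/n))\ln N'$ for every $k$. Fano's inequality then gives $\Pr\{J_k=S_k\}=O(1/n)$. Hence
$$\mathbb E\psi_{S_k}(Y)\ge1-\lambda_1,\qquad\mathbb E\psi_{J_k}(Y)\le\lambda_2+O(1/n).\tag{3}$$
By (2) and the independence of the $S_k$,
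$$\sum_kI(J_k;X|F)\le\theta\sum_kI(S_k;S_{<k}|F)\le\theta I(F;S)=O(\sqrt n).\tag{4}$$

**Lemma 5.** Let $S$ be admissible, and let $\mathcal O$ be any event determined by $(X,Y)$. There is an event $\mathcal L$, determined by $(F,X,Y)$, such that
$$\big|\mathbb E[(\psi_{S_k}(Y)-\psi_{J_k}(Y))1_{\mathcal L\setminus\mathcal O}]\big|=O(1/n)\quad\text{for every }k.\tag{5}$$
Outside $\mathcal L$, except with probability $O(1/n)$,
$$\ln\frac{W(Y|X)}{P(Y|S)}\ge L-O(\sqrt n).\tag{6}$$

*Proof.* Let $Z$ consist of $Y$, the joint type of $(X,Y)$, and $1_{\mathcal O}$. For a value $z$, let $\mathcal C_z$ be the set of inputs consistent with it. The likelihood $W(y|x)$ has a constant value $\ell_z$ on $\mathcal C_z$, so $P(z|S)=\ell_zP(\mathcal C_z|S)$.

Call $z$ *light* if $P(\mathcal C_z|F)\ge n^6\theta$, and let $\mathcal L$ be the event that $Z$ is light. Given $F$, the pair $(S,X)$ is $\theta$-stable by (2). Apply Lemma 2 to the indicators of the sets $\mathcal C_z$, with $\epsilon=n^2\sqrt\theta$. With probability $1-O(n^{-3})$ over $(F,S)$,
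$$|P(z|S)-P(z|F)|\le\tfrac3nP(z|F)\ \text{ for light }z,\qquad P(z|S)\le4n^6\theta\ell_z\ \text{ for all other }z.$$

By the first bound, the law of $(F,S,Z)$ on $\mathcal L$ is within $O(1/n)$ of the law under which $S$ and $Z$ are independent given $F$. Under the latter law, $(F,Z,S_k)$ and $(F,Z,J_k)$ have the same distribution. This proves (5).

Each $y$ occurs in only $n^{O(1)}$ values $z$. So $P(Y|S)\le n^{O(1)}P(Z|S)$ except with probability $1/n$, and the second bound gives (6). Q.E.D.

For $\mathcal O=\emptyset$, (3) and (5) imply
$$\Pr\{\mathcal L\text{ does not occur and (6) holds}\}\ge1-\lambda_1-\lambda_2-O(1/n).\tag{7}$$

### D. Outputs that do not locate the codeword

The next lemma is the main tool. Like the converses in [13] and [4], it uses a truncated channel. Fix $\beta\in(0,1)$ that bounds the Bhattacharyya coefficient of any two distinct rows of $W$.

**Lemma 6.** Let $(A,X)$ be $\theta$-stable. Let $w(y|x)$ satisfy $0\le w\le e^gW$ and $\sum_yw(y|x)\le1$, and let it vanish unless $\imath(x;y)\le nC$. Suppose that $\theta e^{nC+2g}\beta^r\le n^{-5}$. Call $(a,x,y)$ *exposed* if
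$$\sum_{x'\in B_r(x)}P(x'|a)w(y|x')>q(y)/n^2.$$
Under the measure $P(a,x)w(y|x)$, let $p$ be the total mass and $\zeta$ the mass of the exposed triples. Put $\nu_a(y)=\sum_xP(x|a)w(y|x)$ and $\nu=\mathbb E\nu_A$. Then
$$\mathbb E\|\nu_A-\nu\|_1=O\Big(\sqrt{(p+1/n)(\zeta+1/n)}\Big).$$

*Proof.* Define
$$\langle f,f'\rangle=\sum_y\frac{f(y)f'(y)}{\nu(y)+q(y)/n},\qquad G(x,x')=\langle w(\cdot|x),w(\cdot|x')\rangle,$$
and let $\|\cdot\|$ be the associated norm. Then $\mathbb EG(x,X)=\langle w(\cdot|x),\nu\rangle\le1$.

Put $\Gamma=e^{nC+2g}\beta^r$. The assumptions on $w$ give
$$w(y|x)w(y|x')/q(y)\le e^{nC+2g}\sqrt{W(y|x)W(y|x')}.$$
Hence $G(x,x')\le n\Gamma$ for $x'\notin B_r(x)$.

Apply Lemma 2 to the functions $G(x,\cdot)1_{B_r(x)^c}/(n\Gamma)$, with $\epsilon^2=1/(n^3\Gamma)$. Outside a set of values $a$ of probability $O(1/n)$, we get
$$\sum_{x'\notin B_r(x)}P(x'|a)G(x,x')\le\langle w(\cdot|x),\nu\rangle+3/n\quad\text{for all }x.\tag{8}$$

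Obtain $\nu'_a\le\nu_a$ by deleting the exposed triples and the exceptional values $a$. The deleted mass is $\zeta'\le\zeta+O(1/n)$.

In $\langle\nu_a',\nu_a\rangle$, split the second factor according to whether its input $x'$ lies in $B_r(x)$, where $x$ is the input in the first factor. The near inputs contribute at most $1/n$, because the remaining triples are not exposed. The far inputs are bounded by (8). Therefore
$$\|\nu_a'\|^2\le\langle\nu'_a,\nu_a\rangle\le\langle\nu_a,\nu\rangle+4/n.$$
Averaging gives $\mathbb E\|\nu_A'\|^2\le\|\nu\|^2+4/n$. Also $\mathbb E\langle\nu_A',\nu\rangle\ge\|\nu\|^2-\zeta'$, since $\nu\le\nu+q/n$. It follows that
$$\mathbb E\|\nu_A'-\nu\|^2\le2\zeta'+4/n.$$
By the Cauchy–Schwarz inequality, $\|f\|_1\le\sqrt{p+1/n}\,\|f\|$. Restoring the deleted mass and using $\zeta\le p$ completes the proof. Q.E.D.

**Lemma 7.** Let $\tilde W$ be a DMC whose entries are at least $e^{-\Lambda}$. Let $Q$ be a distribution on $\mathcal X^n$ with $Q(x)>0$, and put
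$$\tau(x,y)=\ln\frac{\tilde W(y|x)}{\sum_{x'\in B_r(x)}Q(x')\tilde W(y|x')}.$$
If $t(x)$ is a median of $\tau(x,Y)$ for $Y\sim W(\cdot|x)$, then
$$\Pr\{|\tau(x,Y)-t(x)|\ge u\}\le4e^{-u^2/(16\Lambda^2r)}.$$

*Proof.* We use the following form of Talagrand's convex distance inequality [14]. Suppose that for each $y$ there is a vector $c\ge0$ with $\|c\|_2\le\sigma$ such that $f(y')\ge f(y)-\sum_ic_i1\{y_i\ne y_i'\}$ for all $y'$. Then, under any product measure, $f$ deviates from its median by at least $u$ with probability at most $4e^{-u^2/(4\sigma^2)}$.

Take $f=-\tau(x,\cdot)$. Given $y$, draw $X'\in B_r(x)$ with probability proportional to $Q(x')\tilde W(y|x')$, and let $\pi_i=\Pr\{X_i'\ne x_i\}$. The ratio $\tilde W(y_i|x_i')/\tilde W(y_i|x_i)$ equals 1 if $x'_i=x_i$, and otherwise lies in $[e^{-\Lambda},e^{\Lambda}]$. Jensen's inequality therefore gives
$$f(y')-f(y)\ge-2\Lambda\sum_i\pi_i1\{y_i\ne y_i'\}.$$
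Finally, $\sum_i\pi_i^2\le\sum_i\pi_i\le r$. Q.E.D.

### E. Converse for the error exponents

**Theorem 1.** For every positive channel there is a constant $c$ with the following property. For every $K\ge1$, every achievable triplet with $0<R<C$ and $E_1,E_2>0$ satisfies
$$R+(K-1)E_2\le C-\big(\sqrt{2V}-c\sqrt{C-R}\big)\sqrt{\min\{E_1,E_2\}}.$$

*Proof.* Put $\bar R=R+(K-1)E_2$, $\delta=C-R$ and $E=\min\{E_1,E_2\}$. Take $S$ from Lemma 3 and let $A=S_1$.

*Step 1: the information left after one winner is known.* Let $\mathcal N'_k$ consist of those $j\in\mathcal N_k$ with $\Pr\{S_k=j\}\le N'^{-1/2}$. Its complement in $\mathcal N_k$ has at most $\sqrt{N'}$ elements, so admissibility gives $\Pr\{S_k\notin\mathcal N_k'\}=O(1/n)$. Put
$$b_k(y)=\sum_{j\in\mathcal N_k'}\Pr\{S_k=j\}\psi_j(y).$$
Then $\mathbb Eb_k(Y)\le\lambda_2+N'^{-1/2}\le e^{-nE_2+o(n)}$. With the convention $0/0=0$, independence of the winners gives
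$$\mathbb E\bigg[\frac{P(Y|A)}{P(Y|S)}\prod_{k\ge2}\frac{1\{S_k\in\mathcal N'_k\}\,\psi_{S_k}(Y)}{b_k(Y)}\bigg]\le1.$$
With probability tending to 1, all the numerators in the product equal 1. Markov's inequality and (7) now show that, with probability tending to 1,
$$\ln\frac{W(Y|X)}{P(Y|A)}\ge n\bar R-o(n).\tag{9}$$
By (F3), $I(P_X)\ge\bar R-o(1)$ with probability tending to 1. In particular $\bar R\le C$. By taking $c$ large, we may therefore assume that $\delta$ is smaller than a suitable constant depending on $W$.

*Step 2: heavier noise.* Fix $0<E'<\min\{E,\delta\}$. Consider an input $x$ with $I(P_x)\ge C-2\delta$. By (F2), $v(P_x)\ge V-O(\sqrt\delta)$.

Let $W^{(s)}$ have rows proportional to $W_\alpha^{1-s}q^s$, and choose $s>0$ with $D(W^{(s)}\|W|P_x)=E'$. Taylor expansion gives $s=\sqrt{2E'/v(P_x)}+O(E')$. Under $W^{(s)}$, the mean of $\imath/n$ is at most
$$C-sv(P_x)+O(s^2)\le C-\sqrt{2VE'}+O(\sqrt{\delta E'}).$$

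Let $w(\cdot|x)$ be $W^{(s)}(\cdot|x)$ restricted to the outputs at which both $\imath$ and $\ln(W^{(s)}/W)$ are within $n^{2/3}$ of their means. For the other inputs put $w=0$. The hypotheses of Lemma 6 hold with $\theta=\theta_0$, $g=nE'+n^{2/3}$, and $r$ a sufficiently large constant multiple of $\delta n$. The total mass $p$ tends to 1.

*Step 3: comparison.* Apply Lemma 7 with $\tilde W=W$ and $Q=P_{X|A=a}$, and write $\tau_a,t_a$ for the resulting functions. The variable $\tau_A(X,Y)$ is at least the left side of (9). Hence $t_A(X)\ge n\bar R-o(n)$ with probability tending to 1.

Since $w\le e^gW$, Lemma 7 also shows that $\tau_a\ge t_a-6\Lambda\sqrt{rg}$ outside a set of vanishing $w$-mass. Thus, outside a set of vanishing mass,
$$\sum_{x'\in B_r(x)}P(x'|a)\frac{w(y|x')}{q(y)}\le e^{g+\imath-\tau_a}\le\exp\Big(n\big[C-\sqrt{2VE'}+c'\sqrt{\delta E'}-\bar R\big]+o(n)\Big),$$
where $c'$ depends only on $W$.

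Suppose the bracket is negative. Then $\zeta\to0$, and Lemma 6 gives $\mathbb E\|\nu_A-\nu\|_1\to0$. On the other hand,
$$\mathbb E\,\nu_A\{\psi_A=1\}\ge p-e^g\lambda_1\to1,\qquad\mathbb E\,\nu\{\psi_A=1\}\le e^g\lambda_2+\sum_aP(a)^2\to0.$$
This is a contradiction. Hence $\bar R\le C-(\sqrt{2V}-c'\sqrt\delta)\sqrt{E'}$.

If $E\ge\delta$, letting $E'\to\delta$ gives $\delta\ge(\sqrt{2V}-c'\sqrt\delta)\sqrt\delta$, which is false for small $\delta$. So $E<\delta$, and we let $E'\to E$. Q.E.D.

Let $R_K(E)$ be the supremum of the rates $R$ for which $(R,E,E)$ is achievable.

**Corollary 1.** Let $W$ be positive. Uniformly over $K\ge1$ and $E>0$ with $\gamma=KE+\sqrt E$ sufficiently small,
$$R_K(E)=C-KE-\sqrt{2VE}\,\big(1+O(\sqrt\gamma)\big).$$
The code of [1] attains this expansion.

*Proof.* By (F1), $E_W(R_0)\ge E$ for some $R_0=C-\sqrt{2VE}-O(E)$. Taking $K+\ell=\lfloor R_0/E\rfloor$ in (1) gives the rate $R_0-KE-O(E)$, with both exponents at least $E$. For the converse, apply Theorem 1 to rates between this value and $C$. They satisfy $C-R=O(\gamma)$, and $E\le\sqrt{\gamma E}$. Q.E.D.

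**Remark 1.** We do not claim that the coefficient $K-1$ in Theorem 1 is best possible. Changing it by a bounded amount does not affect Corollary 1.

### F. MOID coding with growing K

Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. Let $N^*(n,K)$ be the largest possible number of receivers. Put
$$d^*=d(1-\lambda_1\|\lambda_2),\qquad\Delta=\sqrt{nV\ln(1+K^2/n)},\qquad\rho_n=\sqrt n+\Lambda_n\sqrt{K\ln n},$$
where $\Lambda_n=1$ if $W$ is positive and $\Lambda_n=\ln n$ otherwise.

**Theorem 2.** Let $W$ be any DMC with $C>0$.

(a) If $K/n\to\kappa<C/d^*$, then $\frac1n\ln\ln N^*\to C-\kappa d^*$.

(b) There is $\kappa_0>0$, depending on $W,\lambda_1,\lambda_2$, such that uniformly for $1\le K\le\kappa_0n$,
$$\ln\ln N^*=nC-Kd^*-\Delta+O(\rho_n).$$
In particular, the remainder is $O(\sqrt n)$ for $K\le n/\ln^3n$.

*Proof.* For the direct part, use Lemma 1 with
$$\eta=\min\{\lambda_1/4,\ \lambda_2/4,\ \sqrt n/K\},\qquad K'=\lceil(1-\lambda_1+2\eta)K\rceil,\qquad b=\lambda_2-2\eta.$$
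Then $Kd(K'/K\|b)=Kd^*+O(\sqrt n)$. Sending the index by (F1) with $\epsilon=\eta$ gives
$$\ln\ln N^*\ge nC-Kd^*-\Delta-O(\sqrt n).\tag{10}$$

For the converse, take any code whose $L$ is at least the right side of (10). Choose $S$ by Lemma 3 and $F,\theta$ by Lemma 4.

*Step 1: a score for each winner.* Put $\omega(1)=(1-\lambda_1)/\lambda_2$ and $\omega(0)=\lambda_1/(1-\lambda_2)$, so that $\omega(0)<1<\omega(1)$. Define the bounded variables
$$\xi_k=\ln\omega(\psi_{S_k}(Y))+1-\omega(\psi_{J_k}(Y)).$$
By (3),
$$\sum_k\mathbb E\xi_k\ge Kd^*-O(1).\tag{11}$$

Choose $c_0>0$ with $\ln\omega(j)+1-\omega(j)\le-2c_0$ for $j=0,1$. For any event $\mathcal E$,
$$\mathbb E[\xi_k1_{\mathcal E}]\le-2c_0\Pr(\mathcal E)+(\omega(1)-\omega(0))\,\mathbb E[(\psi_{S_k}(Y)-\psi_{J_k}(Y))1_{\mathcal E}].\tag{12}$$

Let $m_k=\sum_j\Pr\{S_k=j|F,S_{<k}\}\,\omega(\psi_j(Y))$. For a positive distribution $\mu$ on $\mathcal Y^n$, put
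$$\Theta=\frac{\mu(Y)}{P(Y|S)}\prod_k\frac{\omega(\psi_{S_k}(Y))}{m_k}.$$
Summing over $S_K,\dots,S_1$ in that order gives $\mathbb E\Theta\le1$. Now use $\ln\Theta\le\Theta$ and $1-m_k\le-\ln m_k$. For every event $\mathcal G$ determined by $(F,S,X,Y)$ on which (6) holds, we obtain
$$\sum_k\mathbb E[\xi_k1_{\mathcal G}]\le1+\mathbb E\Big[1_{\mathcal G}\ln\frac{P(Y|S)}{\mu(Y)}\Big]\le\mathbb E\Big[1_{\mathcal G}\Big(\ln\frac{W(Y|X)}{\mu(Y)}-L\Big)\Big]+O(\sqrt n).\tag{13}$$

*Step 2: the first-order bound.* Take $\mathcal O=\emptyset$ and $\mu=q$, and let $\mathcal G$ be the event in (7). By (5) and (12), the complement of $\mathcal G$ contributes at most $O(1)$ to $\sum_k\mathbb E\xi_k$. Since $\mathbb E(\imath-nC)^+=O(\sqrt n)$, (11) and (13) give
$$Kd^*\le\Pr(\mathcal G)(nC-L)+O(\sqrt n).$$
By (7), $\Pr(\mathcal G)$ is bounded away from zero. Whatever the sign of $nC-L$, it follows that $L\le nC-Kd^*+O(\sqrt n)$.

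This proves (a). It also proves (b) when $V=0$ or $K=O(\sqrt n)$. From now on assume $V>0$ and $K\ge c_1\sqrt n$, where $c_1$ is a large constant. By (10), $nC-L=O(K)$.

*Step 3: the outage event.* Let $r$ be a constant multiple of $K$, large enough that $4\theta e^{nC}\beta^r\le n^{-5}$. Let $\tilde W=W$ if $W$ is positive, and let $\tilde W_\alpha=(1-1/n)W_\alpha+q/n$ otherwise. For words we always have $\tilde W(y|x)\ge W(y|x)/4$, and $\tilde W(y|x)=O(W(y|x))$ whenever $W(y|x)>0$.

Define $\tau$ and $t$ by Lemma 7 with $Q=P_X$. There is a constant $c_2$ such that, for each $x$ in the support of $X$,
$$|\tau(x,Y)-t(x)|\le c_2\rho_n\tag{14}$$
with probability at least $1-1/n$. Define
$$\mathcal O=\big\{\imath(X;Y)\le\min\{\tau(X,Y)-2\sqrt n,\ nC\}\big\},\qquad p=\Pr(\mathcal O),\qquad p(x)=\Pr(\mathcal O|X=x).$$
We claim that
$$\sum_k\mathbb E[\xi_k1_{\mathcal O}]\le-c_0Kp+O(\sqrt n).\tag{15}$$

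Given $F$, let $T$ be a copy of $S$ that is conditionally independent of $(S,X,Y)$. For any function $\chi$, data processing and (2) give
$$D(P_{\chi(S_k)X}\|P_{\chi(T_k)X})\le I(\chi(S_k);X|F)\le\theta H(\chi(S_k)).$$
By Lemma 3 and the triangle inequality for $h$, both $(S_k,X)$ and $(T_k,X)$ are $4\theta$-stable. We apply Lemma 6 to $A=S_k$ and to $A=T_k$, with $w=W1_{\mathcal O}$ and $g=0$.

For $(x,y)\in\mathcal O$ with $W(y|x)>0$,
$$\sum_{x'\in B_r(x)}P_X(x')w(y|x')\le4\tilde W(y|x)e^{-\tau(x,y)}=O(e^{-2\sqrt n})\,q(y).$$
If $A$ were independent of $(X,Y)$, Markov's inequality would bound the probability of an exposed triple in $\mathcal O$ by $e^{-\sqrt n}$. By data processing, the true probability satisfies
$$\zeta\le\frac{I(A;X)+\ln2}{\sqrt n}.$$

Both $S$ and $T$ have independent coordinates, so $\sum_kI(S_k;X)$ and $\sum_kI(T_k;X)$ are at most $H_0$. The $2K$ values of $\zeta$ therefore sum to $O(\sqrt n)$.

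The variables $S_k$ and $T_k$ have the same law. Lemma 6 thus compares $\mathbb E[\psi_{S_k}(Y)1_{\mathcal O}]$ and $\mathbb E[\psi_{T_k}(Y)1_{\mathcal O}]$ with the same number $\sum_aP(a)\nu\{\psi_a=1\}$. By the Cauchy–Schwarz inequality,
$$\sum_k\big|\mathbb E[(\psi_{S_k}(Y)-\psi_{T_k}(Y))1_{\mathcal O}]\big|=O\Big(\sqrt{(Kp+1)\sqrt n}\Big).\tag{16}$$

Next, $D(P_{J_kX}\|P_{T_kX})\le I(J_k;X|F)$. Hence (F4) gives
$$\big|\mathbb E[(\psi_{T_k}(Y)-\psi_{J_k}(Y))1_{\mathcal O}]\big|\le2\sqrt{p\,I(J_k;X|F)}.$$
By (4), the bound (16) also holds with $J_k$ in place of $T_k$. Its right side is at most $\epsilon Kp+O(\sqrt n)$ for any fixed $\epsilon>0$. Together with (12), this proves (15).

*Step 4: the outage threshold.* Take $\mathcal L$ from Lemma 5 for this $\mathcal O$. Let $\mathcal G$ be the part of the complement of $\mathcal O\cup\mathcal L$ on which (6), (14), and (F3) with $A=S$ all hold. The rest of that complement has probability $O(n^{-1/2})$.

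If $x$ occurs in $\mathcal G$, then (6) and (F3) give $C-I(P_x)=O(K/n+n^{-1/4})$. For small $\kappa_0$, (F2) yields
$$v(P_x)\ge V-O\big(\sqrt{K/n}+n^{-1/8}\big)\ge V/2.\tag{17}$$
For such an $x$, define $s=s(x)\ge0$ by
$$nC-s\sqrt{nV}=\min\{t(x)-c_2\rho_n-2\sqrt n,\ nC\}.$$

Let $\Phi$ be the standard normal distribution function, and define $u>0$ by $c_0K\Phi'(u)=\sqrt{nV}$. Then $u\sqrt{nV}=\Delta+O(\sqrt n)$ and $u=O(\sqrt{\ln n})$.

Suppose $s\le u$, and put $s'=s\sqrt{V/v(P_x)}$. By (17), $s'\le s+O(\rho_n/\sqrt n)$. By (14) and the Berry–Esseen theorem,
$$p(x)\ge\Pr\{\imath(x;Y)\le nC-s\sqrt{nV}\}-\frac1n\ge\Phi(-s')-O(n^{-1/2}).$$
Since $\Phi(-s')\ge(u-s')\Phi'(u)$, we obtain
$$c_0Kp(x)\ge(u-s)\sqrt{nV}-O(\rho_n).\tag{18}$$
For $s>u$, (18) is trivial.

Let $\mu$ be the average of $q$ and the output distribution of $\tilde W$ under $P_X$. On $\mathcal G$, (14) and (18) give
$$\begin{aligned}\ln\frac{W(Y|X)}{\mu(Y)}&\le\min\{\imath,\tau\}+O(1)\\&\le nC-s(X)\sqrt{nV}+(\imath-nC)^++O(\rho_n)\\&\le nC-\Delta+c_0Kp(X)+(\imath-nC)^++O(\rho_n).\end{aligned}$$
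Hence, by (13),
$$\sum_k\mathbb E[\xi_k1_{\mathcal G}]\le\Pr(\mathcal G)(nC-\Delta-L)+c_0Kp+O(\rho_n).\tag{19}$$

The event $\mathcal L\setminus\mathcal O$ contributes at most $O(1)$ to $\sum_k\mathbb E\xi_k$, by (5) and (12). The event of probability $O(n^{-1/2})$ contributes $O(\sqrt n)$. When we add these to (15) and (19), the terms in $Kp$ cancel, and (11) gives
$$Kd^*\le\Pr(\mathcal G)(nC-\Delta-L)+O(\rho_n).$$
The implied constant does not grow with $c_1$. For large $c_1$ the remainder is smaller than $Kd^*$, so $nC-\Delta-L>0$. We may then replace $\Pr(\mathcal G)$ by 1, which proves (b). Q.E.D.

**Remark 2.** For a positive channel, such as a binary symmetric channel with crossover probability in $(0,1/2)$, the term $\Delta$ dominates the remainder throughout $\sqrt n\ll K\ll n$. For $K=\kappa n$ with small fixed $\kappa$, the loss beyond $Kd^*$ is $(1+O(\sqrt\kappa)+o(1))\sqrt{Vn\ln n}$.

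## III. MOID Code with Ranking

### A. Definition and fixed K

In a ranked code [1], the winners have ranks $1,\dots,K$ and every other receiver has rank $K+1$. Each decoder outputs a rank. An output larger than the true rank is a type I error, and a smaller output is a type II error.

Answering 1 whenever the decoded rank is at most $K$ turns a ranked code into an unranked code with no larger errors. Hence Theorem 1 holds for ranked codes. The triplets (1) are also achievable with ranking [1, Theorem 2], so Corollary 1 holds as well.

### B. Ranked coding with growing K

Ranking does reduce the rate when $K$ grows fast enough.

**Theorem 3.** Let $K\sim\kappa n/\ln n$ with $0<\kappa<C$. The largest rate attainable with both error probabilities tending to zero is $C$ without ranking and $C-\kappa$ with ranking.

*Proof.* In both direct parts we use (F1) with $\epsilon=1/n$.

Without ranking, apply Lemma 1 with $K'=K$ and $b=\eta=1/\ln n$. The overhead is $K\ln\ln n+O(\ln n)=o(n)$. The converse follows from Theorem 2(a).

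With ranking, apply Lemma 1 to the $NK$ pairs (receiver, rank), with $K'=K$ and $b=\eta=1/(K\ln n)$. Receiver $i$ outputs the least $j$ for which $(i,j)$ is accepted, or $K+1$ if there is none. Both error probabilities are $O(1/\ln n)$. The overhead is $K\ln(K\ln n)+O(\ln n)=\kappa n+o(n)$.

For the converse we may assume $L\ge\sqrt n$. Let $S$ be uniform, and give $S_k$ the rank $\sigma(k)$, where $\sigma$ is an independent uniform permutation. Apply (7) to the unranked code obtained for each fixed $\sigma$. Since $\imath\le nC+n^{2/3}$ with probability tending to 1, we get
$$P(Y|S,\sigma)\le e^{nC-L+o(n)}q(Y)$$
with probability tending to 1.

By Markov's inequality, with probability tending to 1 all but $o(K)$ winners also decode their ranks correctly. Given $(S,Y)$, at most $2^KK^{o(K)}=e^{o(n)}$ permutations have this property. Summing over the outcomes on which both events hold gives
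$$1-o(1)\le e^{nC-L+o(n)}/K!.$$
Since $\ln K!=\kappa n+o(n)$, the theorem follows. Q.E.D.

## IV. Conclusion

Near capacity, the losses of a MOID code due to hashing and due to noise add. On positive channels with equal error exponents, the explicit code of [1] can be improved only in lower-order terms. At fixed error probabilities and $K\le n/\ln^3n$, its concatenated structure is optimal up to $O(\sqrt n)$ on every DMC of positive capacity, once the list of hash values is replaced by a filter. Our filter is a random construction. The second-order term for large $K/n$ and the full region of triplets away from capacity are not determined here.
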